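\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}
\title{Realizations of Causal Channels on Polish Spaces:
Closed Loops and the Least Feedback Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On uncountable alphabets, the distributions of a channel's output under all
fixed input sequences need not determine its behavior under feedback, since
they factor into one-step kernels in many ways. This paper identifies what
they do determine. Every causal Borel channel on Polish alphabets is shown to
have a factorization with the least feedback capacity at all horizons
simultaneously, and this least value is the supremum of the feedback
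capacities of its finite-alphabet reductions. No continuity or compactness is
assumed, and input costs that admit an idle sequence are allowed. For
time-invariant alphabets, the finite-horizon capacities of all factorizations
form either this single value or the whole interval from it to infinity. A
closed loop is independent of the factorizations exactly when its information
density exists at every horizon. With two encoders the finite-reduction
formula can fail: for a family of multiple access channels built from compact
groups, it holds exactly when an associated subgroup is amenable.
\end{abstract}

\section{Introduction}
Let the inputs $X^n=(X_0,\ldots,X_n)$ and the outputs $Y^n=(Y_0,\ldots,Y_n)$
be generated in turn by kernels $p_i(dx_i|x^{i-1},y^{i-1})$ and
$q_i(dy_i|x^i,y^{i-1})$. Their directed information \cite{massey} is
\begin{equation}
I(X^n\to Y^n)\triangleq\sum_{i=0}^n I(X^i;Y_i|Y^{i-1}).\label{di}
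\end{equation}
Charalambous and Stavrou \cite{cs12,cs16} study (\ref{di}) on Polish spaces
through two other objects. These are the distribution
$\bQ(\cdot|\mathbf{x})=\otimes_i q_i$ of the outputs when the input sequence
is held fixed, and the distribution $\bP(\cdot|\mathbf{y})=\otimes_i p_i$ of
the inputs when the output sequence is held fixed. Call $q=(q_i)$ a
\emph{realization} of $\bQ$, and $p=(p_i)$ a realization of $\bP$.

It is asserted in \cite{cs12,cs16} that the two descriptions are equivalent.
This is so on finite alphabets, but not in general. Let $Y_0$ be uniform on
$[0,1]$, and compare
\begin{equation}
Y_1=0\qquad\text{with}\qquad Y_1=\mathbf{1}\{X_1=Y_0\}.\label{example}
\end{equation}
The two channels have the same output distribution for \emph{every} fixed
input. With feedback, the first carries nothing and the second carries one
bit. The pair (\ref{example}) is the counterexample of Stein and Sz\'eles
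\cite{stein} to the contraction identities for Borel kernels. It leads to the
following questions.
\begin{itemize}
\item[1.] For which pairs $(\bP,\bQ)$ is the joint distribution of inputs and
outputs determined?
\item[2.] Does $\bQ$ have a realization of least feedback capacity, and can
that capacity be computed from $\bQ$ alone?
\item[3.] Which other feedback capacities are compatible with $\bQ$?
\item[4.] Does the answer to Question 2 extend to several encoders?
\end{itemize}

\noindent{\bf Results.} The joint distribution is determined if and only if,
at every horizon, it has a density with respect to the product of its
marginals (Theorem~\ref{unique}). The main result, Theorem~\ref{minimal}, is
the equality
\begin{equation}
\min_{q\text{ realizes }\bQ}C_n(q,\kappa)=C_n^\flat(\bQ,\kappa).\label{main}
\end{equation}
Here $C_n(q,\kappa)$ is the supremum of (\ref{di}) under a budget $\kappa>0$
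for an input cost satisfying (\ref{cost}) below, for example power. The right
hand side is the supremum of the same quantity over the channels obtained from
$\bQ$ by keeping finitely many input letters and quantizing the outputs. One
Borel realization attains (\ref{main}) for all horizons and budgets, and the
corresponding equality holds for the optimal error probability at every block
length. Any realization that is weakly continuous in the past outputs attains
(\ref{main}) as well.

For time-invariant alphabets, the set of values of $C_n(q,\kappa)$ is either
$\{C_n^\flat\}$ or $[C_n^\flat,\infty]$ (Theorem~\ref{range}). The functional
$C_n^\flat$ is the largest weakly lower semicontinuous extension of feedback
capacity from channels with finitely many outputs (Theorem~\ref{lsc}). The
answer to Question 4 is negative. There are multiple access channels on which
every realization has sum capacity one bit, whereas quantized feedback,
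however fine, gives an arbitrarily small fraction of a bit
(Theorem~\ref{mac}).

\noindent{\bf Dependence on Versions.} Gill and Robins \cite{gill} met the
same difficulty in causal inference, and removed it by continuity hypotheses.
Stein and Sz\'eles \cite{stein} prove that interconnection is well defined in
atomic Markov categories with conditionals, which include finite kernels and
linear Gaussian kernels. In both works the class of kernels is restricted
until the ambiguity disappears. Here all Borel realizations of an arbitrary
channel are compared. The sufficiency part of Theorem~\ref{unique} is the
familiar principle that domination removes the dependence on versions. Choosing
a good version by differentiation is an idea from the theory of separable
processes and liftings \cite{doob,tulcea}. In the present setting the null sets
depend on the past inputs, and the version must be Borel and causal.

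\noindent{\bf Finite Approximation.} Without feedback, it is classical to
express capacity through finite input sets and output partitions
\cite[Ch.~7]{gallager}. With feedback, general channels are treated in
\cite{tatikonda} for a given realization. In stochastic control, Saldi,
Y\"uksel and Linder prove that quantized policies are nearly optimal when the
kernel is jointly weakly continuous, the action space is compact and the cost
is continuous \cite{syl1}. They also treat teams under continuity conditions
\cite{syl2}. The approximation used here resamples the outputs instead of
rounding the inputs, and so needs no continuity in the inputs.

Section~\ref{sec:channels} introduces realizations, encoders and finite
reductions. Section~\ref{sec:loop} treats uniqueness and simulation of the
closed loop, and Section~\ref{sec:extremum} treats the extremum problems.

\section{Causal Channels and Their Realizations}\label{sec:channels}
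The alphabets $\X_i,\Y_i$, $i\geq0$, are Polish spaces with at least two
points. Write $\X_{0,n}=\times_{i=0}^n\X_i$ and $x_i^n=(x_i,\ldots,x_n)$. All
maps, kernels and partitions are Borel, and
$\|\pi-\pi'\|=\sup_A|\pi(A)-\pi'(A)|$.

\noindent{\bf Forward and Feedback Channels.} A forward channel $\bQ$ is a
sequence of kernels $Q_n(dy^n|x^n)$ such that the marginal of $Q_n(\cdot|x^n)$
on $\Y_{0,n-1}$ is $Q_{n-1}(\cdot|x^{n-1})$. This is condition {\bf C2} of
\cite{cs12}. A realization of $\bQ$ is a sequence of kernels $q=(q_i)$ with
\[
Q_n(dy^n|x^n)=\otimes_{i=0}^n q_i(dy_i|x^i,y^{i-1})\quad\text{for all }n,x^n.
\]
Realizations exist by disintegration with a parameter \cite[Ch.~1]{kallenberg}.
Call a Borel set $N\subset\X_{0,i}\times\Y_{0,i-1}$ \emph{$\bQ$-null} if, for
every $x^i$, its section at $x^i$ is $Q_{i-1}(\cdot|x^{i-1})$-null. By induction
and the a.e.\ uniqueness of conditional distributions, if $q$ realizes $\bQ$,
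then $q'$ does so if and only if each set $\{q_i'\neq q_i\}$ is $\bQ$-null.

Feedback channels $\bP=(P_n(dx^n|y^{n-1}))$, their realizations and $\bP$-null
sets are defined in the same way. The \emph{closed loop} $p\otimes q$ is the
law generated by $p_0,q_0,p_1,q_1,\ldots$ Two standard facts will be used.

\noindent{\bf F1}: Changing the kernels on sets that are null for $p\otimes q$
does not change $p\otimes q$. This follows by induction on time.

\noindent{\bf F2}: For kernels $K,K'$ there is a Borel set $N$ such that, for
every $z$, $K'(N_z|z)=0$, and $K(\cdot|z)\ll K'(\cdot|z)$ if and only if
$K(N_z|z)=0$. One takes the zero set of a jointly Borel version of
$dK'/d(K+K')$ \cite[Ch.~1]{kallenberg}. It follows that
$\alpha\otimes K\ll\beta\otimes K'$ if and only if $\alpha\ll\beta$ and
$K\ll K'$ $\alpha$-a.e.

\noindent{\bf Encoders.} An encoder consists of a message $W$ with values in a
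Polish space, and maps $X_i=f_i(W,Y^{i-1})$. When it is run on $q$, the
conditional law of $Y_i$ given $(W,Y^{i-1})$ is $q_i(\cdot|X^i,Y^{i-1})$. The
law of $(X^n,Y^n)$ then has the form $p\otimes q$. Conversely, every $p$ is
obtained by letting $W$ be a vector of independent uniform variables. If
$\nu_i$ is the conditional law of $Y_i$ given $Y^{i-1}$, the chain rule for
relative entropy \cite{dupuis} gives the well-known identity
\cite{tatikonda}
\begin{equation}
I(W;Y^n)=\sum_{i=0}^n\E\,\mathbb{D}(q_i\|\nu_i)=I(X^n\to Y^n).\label{chain}
\end{equation}
An encoder is \emph{quantized} if there are finite partitions of the $\Y_i$
such that the $f_i$ depend on the outputs only through their cells. For such an
encoder
\begin{equation}
\Prob(dy^n|w)=\sum_{x^n}\mathbf{1}\{f(w,y^{n-1})=x^n\}\,Q_n(dy^n|x^n),
\label{quantlaw}
\end{equation}
where the sum is finite for each $w$. A quantized encoder therefore performs
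identically on all realizations.

\noindent{\bf Costs and Capacities.} Fix an \emph{idle sequence} $a_i\in\X_i$,
$i\geq0$. A cost at horizon $n$ is a Borel function
$g:\X_{0,n}\to[0,\infty)$ such that, for all $x^n$ and $i\leq n$,
\begin{equation}
g(a^n)=0,\qquad g(x^{i-1},a_i^n)\leq g(x^n).\label{cost}
\end{equation}
Examples are $g=0$, and $g=\sum_i g_i(x_i)$ with $g_i\geq0=g_i(a_i)$.
Throughout, $0<\kappa<\infty$. Define
\[
C_n(q,\kappa)\triangleq\sup\{I(X^n\to Y^n):\E\,g(X^n)\leq\kappa\},
\]
where the supremum is over encoders run on $q$. A \emph{code} is an encoder
with $W$ uniform on $\{1,\ldots,M\}$ and $g(X^n)\leq\kappa$ a.s., together
with a decoder that estimates $W$ from $Y^n$. Let $e_n(q,M,\kappa)$ be the
infimum of the error probability over codes.

\noindent{\bf Finite Reductions.} Choose finite sets $F_i\subset\X_i$
containing $a_i$, and finite partitions of the $\Y_i$. The probabilities
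$Q_n(c_0\times\cdots\times c_n|x^n)$, for cells $c_i$ and $x_i\in F_i$, form a
causal channel with finite alphabets. By (\ref{quantlaw}), its feedback capacity
and optimal error probability are unambiguous. Let $C_n^\flat(\bQ,\kappa)$ be
the supremum of the former over all such reductions, and let
$e_n^\flat(\bQ,M,\kappa)$ be the infimum of the latter.

\begin{lemma}\label{easy}
1) Every realization satisfies $C_n(q,\kappa)\geq C_n^\flat(\bQ,\kappa)$ and
$e_n(q,M,\kappa)\leq e_n^\flat(\bQ,M,\kappa)$.\\
2) Suppose a quantized encoder has $\E\,g\leq\kappa$, and let $[Y^n]$ be the
sequence of output cells for any finite partitions. Then
$I(W;[Y^n])\leq C_n^\flat(\bQ,\kappa)$.
\end{lemma}
\begin{IEEEproof}
1) An encoder for a reduction is a quantized encoder for $q$. Apply
(\ref{chain}), (\ref{quantlaw}) and data processing.

2) Refine the partitions so that the encoder uses them too. Given $W=w$, let
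$r_w$ be the law of $[Y^n]$ and let $\bar g(w)$ be the expected cost. Then
$I(W;[Y^n])=H(\E\,r_W)-\E\,H(r_W)$. The mean of an integrable random vector in
finite dimension lies in the convex hull of its range. Applying this to
$(r_W,H(r_W),\bar g(W))$, we may replace $W$ by a message with finitely many
values, keeping both the information and the cost. The encoder then uses
finitely many letters, so it is an encoder for a finite reduction. Apply
(\ref{chain}) to that reduction.
\end{IEEEproof}

\section{Uniqueness and Simulation of the Closed Loop}\label{sec:loop}
\subsection{Uniqueness}
Let $p,q$ realize $\bP,\bQ$, and put $\pi=p\otimes q$. Denote by $\pi_{0,n}$,
$\mu_{0,n}$ and $\nu_{0,n}$ the laws of $(X^n,Y^n)$, $X^n$ and $Y^n$. The
reference measures in parts 1) and 2) below are the measures
$\overleftarrow{\Pi}_{0,n}$ and $\overrightarrow{\Pi}_{0,n}$ of \cite{cs12}.

\begin{theorem}\label{unique}
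Let $p'$ and $q'$ range over the realizations of $\bP$ and $\bQ$.
\begin{itemize}
\item[1)] $p\otimes q'=\pi$ for all $q'$ if and only if
$\pi_{0,n}\ll\mu_{0,n}\otimes Q_n$ for all $n$.
\item[2)] $p'\otimes q=\pi$ for all $p'$ if and only if
$\pi_{0,n}\ll\nu_{0,n}\otimes P_n$ for all $n$.
\item[3)] $p'\otimes q'=\pi$ for all $p',q'$ if and only if
$\pi_{0,n}\ll\mu_{0,n}\times\nu_{0,n}$ for all $n$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
1) If the absolute continuity holds, every $\bQ$-null set is $\pi$-null, and
{\bf F1} applies. Suppose it fails at $n$. Both measures end with the kernel
$q_n$, so the law $\mu_{0,n}\otimes K$ of $(X^n,Y^{n-1})$ is not absolutely
continuous with respect to $\mu_{0,n}\otimes Q_{n-1}$. By {\bf F2} there is a
$\bQ$-null set $N\subset\X_{0,n}\times\Y_{0,n-1}$ with $\pi(N)>0$. Redefine
$q_n$ on $N$ as a point mass. Two choices of the point give two realizations
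with different closed loops.

2) Argue in the same way. A failure at $n$ gives a $\bP$-null subset of
$\X_{0,n}\times\Y_{0,n}$ of positive probability, on which $p_{n+1}$ is
redefined.

3) Let $\mu_i,\nu_i$ be the one-step conditional laws of $\mu_{0,n},\nu_{0,n}$.
In the order $X_0,Y_0,X_1,\ldots$, the three reference measures are generated by
the kernels $(\mu_i,q_i)$, $(p_i,\nu_i)$ and $(\mu_i,\nu_i)$. By {\bf F2}, at
horizon $n$ the condition in 1) says that $p_i\ll\mu_i$ $\pi$-a.s.\ for
$i\leq n$. The condition in 2) says that $q_i\ll\nu_i$ $\pi$-a.s.\ for
$i\leq n$, and the condition in 3) says both. Necessity thus follows from 1)
and 2). If both conditions hold, all $\bP$-null and $\bQ$-null sets are
$\pi$-null, and {\bf F1} gives sufficiency.
\end{IEEEproof}

In particular, $(\bP,\bQ)$ determines the closed loop when $I(X^n;Y^n)<\infty$
for all $n$. It does not do so for linear schemes of Schalkwijk--Kailath type
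\cite{sk} on the Gaussian channel. There $Y_0$ has a continuous distribution and
is a function of $(X_0,X_1)$, so the condition in 3) fails.

\subsection{Simulation by Quantized Feedback}
A \emph{scale} consists, for each $i$, of a refining sequence of finite
partitions of $\Y_i$ that generates its Borel $\sigma$-algebra. Write $[y_i]_k$
for the cell of level $k$ containing $y_i$, and $[y^n]_k$ for the sequence of
these cells. Fix a scale and a realization $q$, and put
\[
R_{j,m}(dy_j^m|x^m,y^{j-1})\triangleq\otimes_{i=j}^m q_i(dy_i|x^i,y^{i-1}).
\]
For $j<m$, let $E_{j,m}$ be the set of $(x^m,y^j)$ such that
$q_j([y_j]_k|x^j,y^{j-1})>0$ for all $k$, and
\begin{multline}
\lim_{k\to\infty}\frac{R_{j,m}([y_j]_k\times B|x^m,y^{j-1})}
{q_j([y_j]_k|x^j,y^{j-1})}\\
=R_{j+1,m}(B|x^m,y^j)\label{regular}
\end{multline}
for every product $B$ of cells of $\Y_{j+1},\ldots,\Y_m$, of arbitrary levels.
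These are countably many conditions, so $E_{j,m}$ is Borel.

The ratio in (\ref{regular}) is the $q_j$-average of
$R_{j+1,m}(B|x^m,y^{j-1},\cdot)$ over $[y_j]_k$. By martingale convergence, for
\emph{every} $(x^m,y^{j-1})$,
\begin{equation}
q_j\big(\{y_j:(x^m,y^j)\in E_{j,m}\}\big|x^j,y^{j-1}\big)=1.\label{conull}
\end{equation}
Call an encoder of horizon $n$ \emph{regular} on $q$ if, for some scale,
$(X^n,Y^j)\in E_{j,n}$ a.s.\ for all $j<n$. Regularity does not follow from
(\ref{conull}), because the later inputs are chosen after $Y_j$ has been seen.

\begin{lemma}\label{simulation}
Let an encoder be regular on $q$, with $\E\,g\leq\kappa$.
\begin{itemize}
\item[1)] For every level $l$ and every $\eta>0$ there is a quantized encoder
with $\E\,g\leq\kappa$ and message $(W,W')$, where $W'$ is independent of $W$,
under which the law of $(W,[Y^n]_l)$ is within $\eta$ of the original one in
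total variation. If the original encoder has $g\leq\kappa$ a.s., the new one can
be chosen with $g\leq\kappa$ everywhere.
\item[2)] $I(W;Y^n)\leq C_n^\flat(\bQ,\kappa)$. If the encoder is that of a code
with $M$ messages, the error probability is at least $e_n^\flat(\bQ,M,\kappa)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
1) \emph{Resampling.} Fix $\delta>0$ and levels $k_0,\ldots,k_n\geq l$. The new
encoder is told only the cell $c_j=[Y_j]_{k_j}$. It draws a substitute
$\hat Y_j$ from $q_j(\cdot|X^j,\hat Y^{j-1})$ conditioned on $c_j$. If $c_j$ has
probability zero, it takes a fixed point of $c_j$. It sends
$X_j=f_j(W,\hat Y^{j-1})$ at each time $j$. The draws are implemented by a
vector $W'$ of independent uniform variables. This is a quantized encoder, and
$[\hat Y^n]_l=[Y^n]_l$.

Let $\pi$ be the original law of $(W,Y^n)$, and let $\hat\pi$ be the new law of
$(W,\hat Y^n)$. With $x^n=f(w,y^{n-1})$, define
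\[
L_j(w,y^n)\triangleq
\frac{R_{j,n}\big(\times_{i=j}^n[y_i]_{k_i}\big|x^n,y^{j-1}\big)}
{\prod_{i=j}^n q_i([y_i]_{k_i}|x^i,y^{i-1})}.
\]
The denominator is positive $\pi$-a.s. Put $L_j=0$ where it vanishes.

Fix $w$ and a sequence of cells $c^n$. Feeding $c^n$ to the new encoder produces
$\hat y^n$ as a function of $W'$, and its law is the composition of the
conditioned kernels. By (\ref{quantlaw}), given $(w,W')$ the channel produces
$c^n$ with probability $Q_n(\times_jc_j|f(w,\hat y^{n-1}))$. Multiply these two
factors, sum over $c^n$, and discard the paths on which a cell has probability
zero. Since $Q_n=R_{0,n}$, this gives $d\hat\pi\geq L_0\,d\pi$. Hence
\begin{equation}
\|\hat\pi-\pi\|\leq\int(1-L_0)^+d\pi.\label{tv}
\end{equation}
Now $L_j$ involves only $k_j,\ldots,k_n$, and $L_n=1$ a.s. By regularity,
$L_j\to L_{j+1}$ a.s.\ as $k_j\to\infty$ with the later levels fixed. By bounded
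convergence we can choose $k_n,k_{n-1},\ldots,k_0$, in this order, so that the
right hand side of (\ref{tv}) is at most $\delta$.

\emph{Restoring the cost constraint.} Fix $b>0$. Modify the new encoder so that,
at the first $i$ with $g(X^i,a_{i+1}^n)>b$, it sends $a_i,\ldots,a_n$ instead.
Couple the modified and unmodified runs so that they agree until this switch. By
(\ref{cost}), the modified cost is at most $\min\{g(X^n),b\}$, where $X^n$ is
the unmodified input, and no switch occurs if $g(X^n)\leq b$. The expected cost
is therefore at most $\kappa+b\delta$, and a switch has probability at most
$\pi(g>b)+\delta$.

If $g\leq\kappa$ $\pi$-a.s., take $b=\kappa$ and $\delta=\eta/2$. Otherwise take
$\delta\leq\kappa/b$, and send the idle sequence throughout with probability
$b\delta/\kappa$, using a coin included in $W'$. The expected cost becomes at
most $\kappa$, and the total variation error is at most
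$2\delta+\pi(g>b)+b\delta/\kappa$. Choose $b$ large and then $\delta$ small.

2) By 1), Lemma~\ref{easy} and the lower semicontinuity of relative entropy
\cite{dupuis}, $I(W;[Y^n]_l)\leq C_n^\flat$ for every $l$. Since the scale
generates the Borel sets, the left hand side increases to $I(W;Y^n)$
\cite{pinsker}.

For a code, first replace the decoder by a function of $[Y^n]_l$. For large $l$
this adds at most $\eta$ to the error probability. Passing to the encoder of 1)
adds at most $\eta$ more. Some fixed value of $W'$ does at least as well as the
average, and it defines a code for a finite reduction. Let $\eta\to0$.
\end{IEEEproof}

\section{Extremum Problems over Realizations}\label{sec:extremum}
\subsection{Existence of a Realization of Least Capacity}
Call a realization $q$ \emph{minimal} if
\[
C_n(q,\kappa)=C_n^\flat(\bQ,\kappa),\quad
e_n(q,M,\kappa)=e_n^\flat(\bQ,M,\kappa)
\]
for all $n$, $M$, $\kappa>0$ and all costs satisfying (\ref{cost}). By
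Lemma~\ref{easy}, no realization has a smaller capacity or a larger optimal
error probability.

\begin{theorem}\label{minimal}
Fix a forward channel $\bQ$ on Polish alphabets and an idle sequence.
\begin{itemize}
\item[1)] $\bQ$ has a minimal realization.
\item[2)] A realization is minimal if $y^{i-1}\mapsto q_i(\cdot|x^i,y^{i-1})$ is
weakly continuous for each $i$ and each fixed $x^i$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
1) Fix any realization $q$ and any scale. The new realization will treat the
input as idle from the moment that regularity is threatened. Let $G_i$ be the
Borel set of $(x^i,y^{i-1})$ such that
\[
\big((x^i,a_{i+1}^m),y^j\big)\in E_{j,m}\quad\text{for all }j<i\leq m.
\]
Thus $G_0=\X_0$. Let $\sigma\geq1$ be the first $i$ with
$(x^i,y^{i-1})\notin G_i$, or $\infty$ if there is none. Put $\tilde x_i=x_i$
for $i<\sigma$, and $\tilde x_i=a_i$ for $i\geq\sigma$. Then $\tilde x^i$ is a
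Borel function of $(x^i,y^{i-1})$. Define
\[
q_i^*(\cdot|x^i,y^{i-1})\triangleq q_i(\cdot|\tilde x^i,y^{i-1}).
\]
By (\ref{conull}) the complement of each $G_i$ is $\bQ$-null. So $q_i^*=q_i$
outside a $\bQ$-null set, and $q^*$ realizes $\bQ$.

Run any encoder of horizon $n$ on $q^*$. Each $\tilde X_i$ is a function of
$(W,Y^{i-1})$. These functions define an encoder which, when run on $q$, gives
the same law of $(W,Y^n)$. By (\ref{cost}), $g(\tilde X^n)\leq g(X^n)$. In view
of Lemmas~\ref{easy} and \ref{simulation}, it remains to show that this encoder
is regular.

Let $t=\min\{\sigma-1,n\}$, so that $\tilde X^n=(X^t,a_{t+1}^n)$, and fix $j<n$.
On the event $\{j<t\}$, the relation $(X^t,Y^{t-1})\in G_t$ gives
$(\tilde X^n,Y^j)\in E_{j,n}$. On the event $\{j\geq t\}$ we have
$\tilde X^n=(\tilde X^j,a_{j+1}^n)$. The latter sequence is a function of
$(W,Y^{j-1})$, and given these variables $Y_j$ has law
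$q_j(\cdot|\tilde X^j,Y^{j-1})$. So (\ref{conull}) gives
$((\tilde X^j,a_{j+1}^n),Y^j)\in E_{j,n}$ a.s. This proves regularity.

2) We show that every encoder is regular, for a scale adapted to it. Define
finite measures on the $\Y_i$, $i\leq n$, by
\[
\lambda_i(A)=\sum_{j<i}\E\,R_{j+1,n}(\{y_i\in A\}|X^n,Y^j).
\]
Give $\Y_i$ a compatible totally bounded metric. For each $k$, cover $\Y_i$ by
finitely many balls of radius less than $1/k$ with $\lambda_i$-null boundaries.
Let level $k$ be the partition generated by the first $k$ covers. This is a
scale, and the diameters of its cells tend to zero.

Almost surely, the denominators in (\ref{regular}) are positive, and every
product $B$ of cells has null boundary for $R_{j+1,n}(\cdot|X^n,Y^j)$. A
composition of weakly continuous kernels is weakly continuous
\cite[Prop.~7.30]{bs}. By the portmanteau theorem, the function
$R_{j+1,n}(B|X^n,Y^{j-1},\cdot)$ is then continuous at $Y_j$. Its averages over
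the shrinking cells $[Y_j]_k$ converge to its value at $Y_j$, which is
(\ref{regular}).
\end{IEEEproof}

Since the statement about $e_n$ holds for all $n$ and $M$, a minimal realization
also has the least operational capacity and the least error exponents. Part 2)
applies in particular when condition {\bf CB} of \cite{cs12} holds at every
time.

\subsection{The Range of the Feedback Capacity}
\begin{theorem}\label{range}
Fix $n\geq1$, a cost satisfying (\ref{cost}), and $\kappa>0$. Let $\mathcal{C}$
be the set of values of $C_n(q,\kappa)$ over the realizations of $\bQ$.
\begin{itemize}
\item[1)] If $\X_{0,n}$ is countable, or if every $Q_{n-1}(\cdot|x^{n-1})$ is
purely atomic, then $\mathcal{C}=\{C_n^\flat(\bQ,\kappa)\}$.
\item[2)] If $\X_n$ and $\Y_n$ are uncountable and some
$Q_{n-1}(\cdot|\bar x^{n-1})$ is not purely atomic, then
$\mathcal{C}=[C_n^\flat(\bQ,\kappa),\infty]$.
\end{itemize}
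If the alphabets do not depend on time, one of the two cases applies.
\end{theorem}
\begin{IEEEproof}
1) By Theorem~\ref{minimal}, it suffices to show that each encoder gives the
same law on all realizations. For countable inputs, (\ref{quantlaw}) holds for
every encoder, with a countable sum. In the atomic case, at an atom $y^{i-1}$ of
$Q_{i-1}(\cdot|x^{i-1})$ every realization satisfies
\[
q_i(B|x^i,y^{i-1})=\frac{Q_i(\{y^{i-1}\}\times B|x^i)}
{Q_{i-1}(\{y^{i-1}\}|x^{i-1})}.
\]
For $i<n$ this law is carried by the points $y_i$ for which $y^i$ is an atom of
$Q_i(\cdot|x^i)$. By induction, the closed loop a.s.\ evaluates the kernels only
at atoms.

2) Let $q^*$ be minimal. We may assume $C_n^\flat<\infty$. Let $\Lambda$ be the
complement of the set of atoms of $Q_{n-1}(\cdot|\bar x^{n-1})$, and let
$\theta>0$ be its mass. Choose $b\geq\kappa$ so that
$A=\{x_n:g(\bar x^{n-1},x_n)\leq b\}$ is uncountable. There is a Borel
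isomorphism $\iota:\Y_{0,n-1}\times\Y_n\to A$.

For a Borel set $T\subset\Y_n$ and $t\in[0,1]$, let $q^{T,t}$ agree with $q^*$,
except that
\[
q_n^{T,t}(\cdot|x^n,y^{n-1})=(1-t)q_n^*(\cdot|x^n,y^{n-1})+t\delta_z
\]
whenever $x^n=(\bar x^{n-1},\iota(y^{n-1},z))$ with $y^{n-1}\in\Lambda$ and
$z\in T$. For each $x^n$ at most one $y^{n-1}$ is affected, and it is not an
atom. So $q^{T,t}$ realizes $\bQ$.

Let $T$ be finite and nonempty, and put $\phi_T(t)=C_n(q^{T,t},\kappa)$.
Consider the encoder which, with probability $\kappa/b$, sends $\bar x^{n-1}$
followed by $\iota(Y^{n-1},Z)$ with $Z$ uniform on $T$, and which is otherwise
idle. For $t=1$ the last output equals $Z$ whenever the encoder is active and
$Y^{n-1}\in\Lambda$, an event independent of $Z$. By (\ref{chain}),
\begin{equation}
\phi_T(1)\geq(\kappa\theta/b)\log|T|.\label{large}
\end{equation}
The same encoders show that $C_n(q^{\Y_n,1},\kappa)=\infty$.

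The last output of $q^{T,t}$ can be generated as a function of the last output
of $q^*$ and of a variable with $|T|+1$ values. Only the last term of (\ref{di})
is affected, so $\phi_T(t)\leq C_n^\flat+\log(|T|+1)$. For a fixed encoder, the
cost does not depend on $t$, and the law of $Y^n$ given $W$ is affine in $t$.
Hence $I(W;Y^n)$ is convex and lower semicontinuous in $t$, and so is the
supremum $\phi_T$. Being finite, $\phi_T$ is continuous on $[0,1]$. Since
$\phi_T(0)=C_n^\flat$ and $|T|$ is arbitrary in (\ref{large}), every finite value
above $C_n^\flat$ is attained. Lemma~\ref{easy} excludes smaller values.

Finally, a law that is not purely atomic requires an uncountable output
alphabet, which gives the last assertion.
\end{IEEEproof}

For example, let $\bQ$ be the memoryless Gaussian channel with unit noise
variance, and let $g=\sum_i x_i^2$. Its usual realization is minimal by
Theorem~\ref{minimal}, so $C_n^\flat=\frac{n+1}{2}\log(1+\frac{\kappa}{n+1})$.
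For $n\geq1$, every larger value is the feedback capacity of a channel whose
output law is exactly that of $\bQ$ for each fixed input sequence.

\subsection{Lower Semicontinuity of the Least Capacity}
Write $\bQ^k\Rightarrow\bQ$ if $Q_n^k(\cdot|x^n)\to Q_n(\cdot|x^n)$ weakly for
every $n$ and $x^n$. This involves only the response to fixed inputs.

\begin{theorem}\label{lsc}
Fix $n$, a cost satisfying (\ref{cost}), and $\kappa>0$. If
$\bQ^k\Rightarrow\bQ$, then
\begin{equation}
C_n^\flat(\bQ,\kappa)\leq\liminf_{k\to\infty}C_n^\flat(\bQ^k,\kappa).
\label{liminf}
\end{equation}
Moreover, $C_n^\flat$ is the largest functional with this property that equals
the feedback capacity whenever each output is confined to a finite set.
\end{theorem}
\begin{IEEEproof}
Let $r<C_n^\flat(\bQ,\kappa)$. There is a quantized encoder with finitely many
messages, $I(W;[Y^n])>r$ and $\E\,g\leq\kappa$. Adding an idle message of small
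probability, we may assume $\E\,g<\kappa$. The encoder uses a finite set $F$ of
input sequences. By (\ref{quantlaw}), its information and cost are continuous
functions of the finite array $Q_n(\times_ic_i|x^n)$, $x^n\in F$.

Let $\lambda_i$ be the sum over $x^n\in F$ of the $i$th marginals of
$Q_n(\cdot|x^n)$. The sets with $\lambda_i$-null boundary form an algebra that
generates the Borel sets. The partitions can therefore be approximated in
$\lambda_i$-measure by partitions from this algebra, so closely that both strict
inequalities persist. For the new partitions, the array of $\bQ^k$ converges to
that of $\bQ$. Hence $C_n^\flat(\bQ^k,\kappa)>r$ for large $k$, which proves
(\ref{liminf}).

With finitely many outputs, $C_n^\flat$ is the feedback capacity by
Theorem~\ref{range} (by Theorem~\ref{minimal} if $n=0$). Given any $\bQ$, take a
scale whose cell diameters tend to zero, and form $\bQ^k$ by replacing each
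output with a fixed point of its cell of level $k$. Then $\bQ^k\Rightarrow\bQ$.
Every reduction of $\bQ^k$ is a reduction of $\bQ$, so
$C_n^\flat(\bQ^k,\kappa)\leq C_n^\flat(\bQ,\kappa)$. Any other functional as in
the statement is thus at most $C_n^\flat(\bQ,\kappa)$ at $\bQ$.
\end{IEEEproof}

\subsection{Two Encoders and Amenability}
In Lemma~\ref{simulation} a single encoder resamples the whole output. Two
encoders that see different parts of the output may be unable to coordinate
their substitutes. The next theorem shows that no other method, and no choice of
realization, can remove this obstacle in general. Non-amenable actions were used
for a different purpose, to exclude approximate equilibria of Bayesian games,
in \cite{simon}.

Let $G$ be a compact metrizable group and let $S=\{s_1,\ldots,s_d\}\subset G$.
Let $\Gamma$ be the subgroup generated by the elements $s^{-1}s'$, $s,s'\in S$,
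regarded as a discrete group. Consider the following multiple access channel,
without costs. At time $i$, encoder 1 sends $(A_i,J_i)\in G\times\{0,1\}$ and
encoder 2 sends $B_i\in G$. The output is $(U_i,V_i,Z_i)$. Here $V_i=S_iU_i$,
where $U_i$ is Haar distributed, $S_i$ is uniform on $S$, and both are drawn
afresh and independently. For $i\geq1$,
\begin{equation}
Z_i=J_i\quad\text{if}\quad B_i=V_{i-1}U_{i-1}^{-1}A_i.\label{match}
\end{equation}
Otherwise, and for $i=0$, $Z_i$ is a fresh fair bit. Each encoder has its own
message. Encoder 1 observes $U^{i-1}$, encoder 2 observes $V^{i-1}$, and the
decoder observes $Z^n$.

Let $\bQ$ be the forward channel so defined. Let $C_{\rm sum}^\flat$ be the
operational sum capacity when the encoders observe their feedback through finite
partitions, which may be chosen freely for each block length. By
(\ref{quantlaw}) it depends only on $\bQ$.

\begin{theorem}\label{mac}
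For this channel the following hold.
\begin{itemize}
\item[1)] Every realization of $\bQ$ has sum capacity $\log2$.
\item[2)] $C_{\rm sum}^\flat=\log2$ if and only if $\Gamma$ is amenable.
\item[3)] If $s_1,\ldots,s_d$ freely generate a free group, then
$C_{\rm sum}^\flat\leq(2/d)\log2$.
\end{itemize}
\end{theorem}
The hypothesis of 3) can be met in $G=SO(3)$ for every $d$ \cite{wagon}.

\begin{IEEEproof}
1) The sum capacity is at most $\log2$ because $Z_i$ is binary. Fix a
realization. Let $J_1,\ldots,J_n$ be the message of encoder 1, and for $i\geq1$
put
\[
A_i=U_{i-1}K_i,\qquad B_i=V_{i-1}K_i,
\]
where the $K_i$ are independent Haar variables. For a fixed message, averaging
over the $K_i$ gives the input kernel that draws a fresh Haar variable $A_i$ and
sets $B_i=V_{i-1}U_{i-1}^{-1}A_i$.

Modify this kernel by using $s_1$ in place of $V_{i-1}U_{i-1}^{-1}$ whenever the
latter is not in $S$. The result is a single quantized encoder in the sense of
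Section~\ref{sec:channels}, so its closed loop is the same for all realizations.
In that closed loop $V_iU_i^{-1}\in S$ for all $i$, and $Z_i=J_i$ for $i\geq1$,
a.s. By {\bf F1} the unmodified kernel has the same closed loop. By Fubini's
theorem, some fixed $K_1,\ldots,K_n$ give error probability zero for all $2^n$
messages.

2) Let $(U,S_0)$ have the law of $(U_0,S_0)$, and define
\[
\rho\triangleq\sup_{\alpha,\beta}\Prob\{\beta(S_0U)=S_0\alpha(U)\},
\]
over maps $\alpha,\beta:G\to G$ with finite range. Consider a quantized code,
and let $W$ be the pair of messages. Given $(W,U^{i-2},V^{i-2})$, the inputs
$A_i$ and $B_i$ are such functions of $U_{i-1}$ and $V_{i-1}$. So the condition
in (\ref{match}) has probability at most $\rho$, and
\[
I(W;Z^n)\leq H(Z^n)-H(Z^n|W,U^n,V^n)\leq n\rho\log2.
\]
By Fano's inequality, $C_{\rm sum}^\flat\leq\rho\log2$. Conversely, using a fixed
pair $\alpha,\beta$ at all times gives a memoryless binary symmetric channel from
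$J_i$ to $Z_i$. Its crossover probability can be made arbitrarily small if
$\rho=1$. It remains to show that $\rho=1$ if and only if $\Gamma$ is amenable.

Suppose $\rho=1$. For $\epsilon>0$ choose $\alpha,\beta$ with
$\Prob\{\beta(sU)\neq s\alpha(U)\}\leq\epsilon$ for every $s\in S$. Let $m_1,m_2$
be the laws of $\alpha(U),\beta(U)$. Since $sU$ is Haar distributed,
$\|sm_1-m_2\|\leq\epsilon$, and so $\|s^{-1}s'm_1-m_1\|\leq2\epsilon$. The support
of $m_1$ lies in finitely many distinct cosets $\Gamma h_j$. The equivariant map
$\gamma h_j\mapsto\gamma$ carries $m_1$ to a probability measure on $\Gamma$ that
each generator moves by at most $2\epsilon$. This is Reiter's criterion for
amenability \cite{paterson}.

Suppose $\Gamma$ is amenable. By F{\o}lner's criterion \cite{paterson} there is
a finite nonempty $\Phi\subset\Gamma$ with
\[
|\Phi\cap\gamma^{-1}\Phi|\geq(1-\epsilon)|\Phi\cup\gamma^{-1}\Phi|,
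\qquad\gamma\in s_1^{-1}S.
\]
We use min-wise hashing \cite{broder}. Take a finite partition of $G$ so fine,
in a right-invariant metric, that for all $u$ and all such $\gamma$ the points
$\psi^{-1}u$, $\psi\in\Phi\cup\gamma^{-1}\Phi$, lie in distinct cells. Let $\xi$
take independent uniform values in $[0,1]$ on the cells, and let $\alpha(u)$ be
the $\psi\in\Phi$ minimizing $\xi(\psi^{-1}u)$. Then
$\alpha(\gamma u)=\gamma\alpha(u)$ whenever the minimizer over
$\Phi\cup\gamma^{-1}\Phi$ lies in $\Phi\cap\gamma^{-1}\Phi$, and this has
probability at least $1-\epsilon$. Put $\beta(v)=s_1\alpha(s_1^{-1}v)$. For
$\gamma=s_1^{-1}s$, the same event gives $\beta(su)=s\alpha(u)$. Averaging over
$\xi$ shows that $\rho\geq1-\epsilon$.

3) For any $\alpha,\beta$, with $m_1,m_2$ as above,
\[
\Prob\{\beta(S_0U)=S_0\alpha(U)\}\leq
\frac1d\sum_{s\in S}\sum_h\min\{m_1(h),m_2(sh)\}.
\]
Form the finite bipartite graph on the supports of $m_1$ and $m_2$ with edges
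$(h,sh)$, $s\in S$. A cycle would give a nontrivial reduced word in
$s_1,\ldots,s_d$ equal to the identity, so the graph is a forest. Root each
component, and bound the term of each edge by the mass of its endpoint farther
from the root. No vertex is used twice, so the double sum is at most $2$. Hence
$\rho\leq2/d$.
\end{IEEEproof}

\subsection{The Non-Anticipative Rate Distortion Problem}
The other extremum problem of \cite{cs12} has no such ambiguity, even if the
source $\bP$ is affected by past reproductions. For a Borel distortion
$d_n\geq0$, the value
\[
\inf_q\{I(X^n\to Y^n):\E\,d_n(X^n,Y^n)\leq D\}
\]
is the same for all realizations $p$ of $\bP$. Indeed, if (\ref{di}) is finite
under $p\otimes q$, then (\ref{chain}) shows that $q_i\ll\nu_i$ a.s.\ for
$i\leq n$. By the proof of Theorem~\ref{unique},
$\pi_{0,n}\ll\nu_{0,n}\otimes P_n$, and so $p'\otimes q$ agrees with
$p\otimes q$ up to time $n$ for every realization $p'$.

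\section{Conclusion}
The response of a channel on Polish alphabets to fixed inputs determines a least
feedback capacity. This capacity is attained by a Borel realization, can be
computed from finite reductions, and is weakly lower semicontinuous. The results
concern one encoder and input costs satisfying (\ref{cost}), and they give no
bound on the number of feedback bits needed per channel use. With two encoders,
a non-amenable relation between the feedback signals can separate quantized
feedback from ideal feedback in every realization.

\end{document}
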